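# A converse, up to lifting, of the Hoffman constant criterion for parametric polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** A positive lower limit of the Hoffman constant is a known sufficient condition for the solution sets of a linear inequality system with continuous coefficients to be lower semi-continuous. We prove that, for finite systems in $\mathbb R^n$ with nonempty bounded solution sets, it becomes necessary once auxiliary variables are allowed. Every continuous family of polytopes with at most $m$ vertices is the projection of a system of $O(nm^6)$ inequalities with continuous coefficients whose Hoffman constant is locally bounded away from zero. The dimension and the combinatorial type of the polytopes may vary. For $n$-dimensional polytopes with at most $m$ facets, $O(nm^5)$ inequalities suffice, with coefficients that are locally $1/2$-Hölder for the Hausdorff distance. The exponent $1/2$ is optimal. Neither the auxiliary variables nor the boundedness can be dropped.

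**Keywords** Parametric programming · Hoffman constant · Error bound · Lower semi-continuity · Extended formulation · Polytopes

**Mathematics Subject Classification** 90C31 · 49J53 · 52B11

## 1 Introduction

Let $T$ be a metric space, $I$ a finite set, and $a_i:T\to\mathbb R^n$, $b_i:T\to\mathbb R$ for $i\in I$. We denote by $K(t)$ the set of solutions of

$$\langle a_i(t),x\rangle+b_i(t)\le 0,\qquad i\in I, \tag{1}$$

and by $f(t,x)$ the largest of the left-hand sides. If $K(t)\ne\emptyset$, the Hoffman constant of (1) is

$$\alpha(t):=\inf_{x\notin K(t)}\frac{f(t,x)}{d(x,K(t))}.$$

It is positive for each fixed $t$ [8]; see [2,14] for formulas. The stability of programs with admissible sets $K(t)$ depends on the continuity of $K$ [4]. Jourani and Zagrodny [9], working in Banach spaces, derived such continuity from the single condition

$$\liminf_{t\to t_0}\alpha(t)>0. \tag{2}$$

Under (2), continuous coefficients make $K$ lower semi-continuous at $t_0$, and Lipschitz coefficients make it Lipschitz-like [9, Theorems 5.1 and 5.2]. They also showed that (2) is not necessary [9, Example 3.2].

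In that example $K$ is constant, so the fault lies in the inequalities chosen to describe it. This raises the question whether it is always so. Does every lower semi-continuous polyhedral multifunction have *some* description satisfying (2)? For continuously moving polytopes, the support function gives such a description with infinitely many inequalities. The problem is to find a finite one. Neither the facets nor the vertices provide it, since they may oscillate while they disappear (Example 3.1). We therefore allow auxiliary variables.

**Definition 1.1** A *lift* of $K:T\rightrightarrows\mathbb R^n$ is a system

$$G(t)w+g(t)\le0,\qquad w=(x,z)\in\mathbb R^n\times\mathbb R^q, \tag{3}$$

of fixed finite size, whose solution set $Q(t)$ is nonempty, bounded, and has projection $K(t)$ for every $t$. The lift is *regular* at $t_0$ if $G$ and $g$ are continuous at $t_0$ and the Hoffman constant of (3), taken in all the variables $w$, satisfies (2).

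Our main result, Theorem 4.3, states that $K$ has a lift regular on $T$ if and only if $K$ is continuous and its values are polytopes with boundedly many vertices. Hence, for a system (1) with continuous coefficients and nonempty bounded solution sets, lower semi-continuity is equivalent to (2) for a lift (Corollary 4.4). No Slater or rank condition is assumed. For polytopes in the unit ball, the size of the lift and the reciprocal of its Hoffman constant are polynomial in $n$ and the number of vertices.

The Lipschitz statement of [9] has no converse of this kind. In Example 3.2 a Lipschitz family of polygons has no regular lift with coefficients Hölder of order greater than $1/2$. Theorem 5.3 shows that the order $1/2$ is always attained for $n$-dimensional polytopes with boundedly many facets, by a lift of size polynomial in $n$ and the number of facets.

The classical characterizations of stability for linear systems concern arbitrary small perturbations of the coefficients [2,10,15]. For a prescribed parametrization, sufficient conditions are given in [4,5,6,9,18]. Among these, Bednarczuk and Rutkowski [5] also pass to equivalent representations of a moving polyhedron, under a constant rank assumption. Lifts of a single polytope are the extended formulations of [19], and Rothvoß [16] showed how to normalize their coefficients. We know of no earlier construction of well-conditioned lifts that remain continuous through arbitrary changes of dimension and combinatorial type.

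Three ideas are borrowed. We use Balas's description of a convex hull [3], Ostrand's multiple covers [13], and the selection of random partitions by the local lemma, as in Naor and Neiman [12].

Two questions remain open here. We obtain no modulus of continuity for the lift of Theorem 4.3, and we do not know whether its size can be polynomial in $n$ and $|I|$ when $K(t)$ has empty interior.

## 2 Properties of the space of polytopes

We write $\|\cdot\|$ for the maximum norm, $\mathbf B$ for its unit ball, and $d$ for the associated distance. For an affine function $\ell$, $|\ell|$ is the sum of the absolute values of its coefficients, including the constant term. The *residual* of a system at a point is the positive part of the largest violation.

Polytopes are nonempty, and $h_P$ is the support function of $P$. Continuity of sets refers to

$$d_H(P,P')=\max_{x\in\mathbf B}|h_P(x)-h_{P'}(x)|,$$

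the Hausdorff distance for $\|\cdot\|_1$. We use three classical results.

**Theorem 2.1** (Hoffman [8]) *For each matrix $G$ there is $H$ such that, whenever $Gw+g\le0$ is consistent, the distance from any point to its solution set is at most $H$ times the residual.*

**Theorem 2.2** (Ostrand [13]) *Let a metric space have covering dimension at most $D$, and let $J>D$. Every open cover has an open refinement consisting of $J$ discrete families, such that each point is covered by all but at most $D$ of the families.*

**Theorem 2.3** (Lovász local lemma, see [1]) *Consider finitely many events, each of probability at most $p$ and determined by some members of a family of independent random variables. If each event shares variables with at most $\Lambda$ others and $3p(\Lambda+1)\le1$, then with positive probability none occurs.*

The next statement is the finite-dimensional form of the criterion from [9].

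**Proposition 2.4** *Let the solution sets $Q(t)$ of a finite system be nonempty, let $Q(t_0)$ be bounded, and let the coefficients be continuous at $t_0$. Then the sets $Q(t)$ are uniformly bounded near $t_0$. If (2) holds, or if $Q$ is lower semi-continuous at $t_0$, then $Q$ is continuous at $t_0$.*

*Proof* By Theorem 2.1, $d(w,Q(t_0))\le o(1)(1+\|w\|)$ uniformly for $w\in Q(t)$. This gives uniform boundedness and $\sup_{w\in Q(t)}d(w,Q(t_0))\to0$. Under either additional assumption, $d(w,Q(t))\to0$ for each $w\in Q(t_0)$. This convergence is uniform because $Q(t_0)$ is compact. □

Fix $n,m\ge1$. Let $\mathcal P_k$ be the compact space of polytopes with at most $k$ vertices in the unit ball of $\|\cdot\|_1$, with $\mathcal P_0=\emptyset$. Put

$$\Sigma_k:=\mathcal P_k\setminus\mathcal P_{k-1},\qquad \delta_k(P):=\min_{P'\in\mathcal P_k}d_H(P,P'),\qquad\delta_0:=1.$$

The functions $\delta_k$ are 1-Lipschitz, and $1=\delta_0\ge\delta_1\ge\dots\ge\delta_m=0$ on $\mathcal P_m$. For $P\in\Sigma_k$ let $\varepsilon(P):=\delta_{k-1}(P)>0$. At scale $\varepsilon(P)$ the stratum $\Sigma_k$ has uniformly good coordinates.

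**Lemma 2.5** *Let $Y\in\Sigma_k$ with $k\le m$, let $\varepsilon=\varepsilon(Y)$, and let $V_Y:=\{P\in\mathcal P_k:d_H(P,Y)\le\varepsilon/20\}$.*

(a) *The vertices of $P\in V_Y$ can be labelled $v_1(P),\dots,v_k(P)$ so that $P\mapsto(v_i(P))_i$ is a homeomorphic embedding of $V_Y$ into $\mathbb R^{nk}$.*

(b) *For $0<\gamma\le1$, a $\gamma\varepsilon$-separated subset of $V_Y$ has at most $(2/\gamma)^{nm}$ elements.*

(c) *There are points $y_{ij}$, $i\le k$, $j\le2n$, within $\|\cdot\|_1$-distance $\varepsilon/2$ of $Y$, such that*

$$v_i(P)=\sum_{j=1}^{2n}\theta_{ij}(P)y_{ij}\qquad\text{for }P\in V_Y\text{ with }d_H(P,Y)\le\frac{\varepsilon}{20n}.$$

*Here $\sum_j\theta_{ij}=1$, $\theta_{ij}\ge1/(4n)$, and each $\theta_{ij}$ is $(3/\varepsilon)$-Lipschitz.*

*Proof* Let $y_1,\dots,y_k$ be the vertices of $Y$. Each is at $\|\cdot\|_1$-distance at least $\varepsilon$ from the convex hull of the others. So there is $x_i\in\mathbf B$ with $\langle y_i-y_j,x_i\rangle\ge\varepsilon$ for $j\ne i$; take $x_1=0$ if $k=1$. Put

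$$g_i(x):=h_Y(x)-\langle y_i,x\rangle,\qquad C_i:=\{x\in\mathbf B:g_i(x)=0\},\qquad N_i(v):=\max_{x\in C_i}|\langle v,x\rangle|.$$

For $x\in\mathbf B$, both $x_i$ and $(\varepsilon x+g_i(x)x_i)/(\varepsilon+g_i(x))$ belong to $C_i$. Hence

$$|\langle v,x\rangle|\le\bigl(1+2g_i(x)/\varepsilon\bigr)N_i(v),\qquad x\in\mathbf B. \tag{4}$$

In particular $N_i$ is a norm.

Let $P\in V_Y$ and $\delta=d_H(P,Y)$. Let $v_i=v_i(P)$ be a vertex maximizing $\langle\cdot,x_i\rangle$. Write $v_i=\sum_j\lambda_jy_j+r$ with convex weights $\lambda_j$ and $\|r\|_1\le\delta$. Evaluation at $x_i$ gives $\lambda_i\ge1-2\delta/\varepsilon\ge9/10$ for every such representation. Thus the $v_i$ are distinct, so they are all the vertices of $P$.

For $x\in(C_i+x_i)/2$ and $j\ne i$ we have

$$\langle v_j,x\rangle\le h_Y(x)-\tfrac9{20}\varepsilon+\delta<h_P(x).$$

So $h_P=\langle v_i(P),\cdot\rangle$ on $(C_i+x_i)/2$, a set containing $x_i$. This proves the second inequality in

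$$\tfrac12d_H(P,P')\le\max_iN_i\bigl(v_i(P)-v_i(P')\bigr)\le3d_H(P,P'),\qquad P,P'\in V_Y. \tag{5}$$

For the first, take $x\in\mathbf B$ and $i$ with $h_P(x)=\langle v_i(P),x\rangle$. By (4), $g_i(x)\le\delta+3\delta(1+2g_i(x)/\varepsilon)$, so $g_i(x)\le\varepsilon/2$. Using (4) again gives $h_P(x)-h_{P'}(x)\le2N_i(v_i(P)-v_i(P'))$, and we may exchange $P$ and $P'$.

Now (a) follows from (5), and (b) from (5) and a comparison of volumes. For (c), Auerbach's lemma gives a basis $u_1,\dots,u_n$ with $N_i(u_j)=\varepsilon/2$ whose coordinate functionals are bounded by $2N_i/\varepsilon$. By (4), the $2n$ points $y_i\pm u_j$ are within $\varepsilon/2$ of $Y$. If $v_i(P)-y_i=\sum_jc_ju_j$, give these points the weights $1/(2n)\pm c_j/2$. The required bounds follow from (5). □

By (a) and the countable sum theorem [7], $\dim\mathcal P_m\le nm$. Also, the maps $v_i$ extend from $V_Y$ to continuous maps on $\mathcal P_m$ with $v_i(P)\in P$. To see this, apply Tietze's theorem and then the Euclidean projection onto $P$.

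## 3 Examples of continuous admissible sets without better descriptions

The following examples explain the form of our theorems. In each of them $T=[0,1]$.

**Example 3.1** (Auxiliary variables are needed) Let $\lambda(t)=(2+\sin(1/t))/4$, $K(0)=[0,1]^2$, and

$$K(t)=\{x\in[0,1]^2:\lambda(t)x_1+(1-\lambda(t))x_2\ge t^2/4\},\qquad t>0.$$

The vertices are Lipschitz in $t$, so $K$ is Lipschitz. Multiplying the last inequality by $e^{-1/t}$ gives a description with $C^\infty$ coefficients.

Suppose a system (1) with continuous coefficients describes $K$ and satisfies (2) at $0$. At the midpoint of the slanted edge, every active $a_i(t)$ is a nonnegative multiple of $-(\lambda(t),1-\lambda(t))$. Moving slightly in the direction $(-1,-1)$ shows that one of them has $\|a_i(t)\|_1\ge\alpha(t)$. Letting $t\to0$, we find a nonzero multiple of $(\lambda,1-\lambda)$ among the vectors $a_i(0)$ for every $\lambda\in[1/4,3/4]$. This is impossible for finite $I$.

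Descriptions by vertices fail in the same way. The triangles with vertices $(0,0)$, $(1,0)$, $(\lambda(t),t^2)$ converge to a segment, but their apex has infinitely many limit points. They are therefore not convex hulls of finitely many points depending continuously on $t\in[0,1]$. □

**Example 3.2** (A square root is lost) Let

$$K(t)=\{x\in[0,1]^2:\sqrt t\,x_1+x_2\ge t\}.$$

The function $(t-\sqrt t\,x_1)^+$ is 1-Lipschitz in $t$, so $K$ is Lipschitz. Multiplying the last inequality by $t^p$ gives a description with $C^p$ coefficients. We claim that every lift (3) regular at $0$ satisfies

$$\liminf_{t\searrow0}\frac{\zeta(t)}{\sqrt t}>0,\qquad\text{where }\zeta(t):=\|G(t)-G(0)\|+\|g(t)-g(0)\|. \tag{6}$$

Suppose that $\zeta(t)=o(\sqrt t)$ along a sequence $t\searrow0$. Choose $w_t\in Q(t)$ above $(\sqrt t,0)$. These points are bounded by Proposition 2.4. Put $s_t=-G(t)w_t-g(t)\ge0$.

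Apply Theorem 2.1 to the system at $0$ together with the equations $x=0$. It gives $w'_t\in Q(0)$ above $(0,0)$ with $\|w'_t-w_t\|=O(\sqrt t)$. The vectors $e_t=(w_t'-w_t)/\sqrt t$ are bounded, have $x$-part $(-1,0)$, and satisfy $G(0)e_t\le s_t/\sqrt t+o(1)$.

Pass to a subsequence along which $e_t\to e$ and each coordinate of $s_t/\sqrt t$ converges in $[0,\infty]$. Considering separately the coordinates with zero and positive limits, we get $\frac12\sqrt t\,G(0)e\le s_t$ for small $t$. Thus the residual of (3) at $w_t+\frac12\sqrt t\,e$ is $O(\zeta(t)\sqrt t)=o(t)$. The $x$-part of this point is $(\sqrt t/2,0)$, whose distance from $K(t)$ is at least $t/4$. This contradicts (2) and proves (6). □

**Example 3.3** (Boundedness is needed) The multifunction $K(t)=\{x\in\mathbb R:tx\le1\}$ is lower semi-continuous. Suppose it is the projection of the solution sets of a finite system (3) with continuous coefficients. Then $Q(0)$ contains a half-line $w+se$, $s\ge0$, where $e$ has $x$-part $1$. Fixing $t>0$ and letting $s\to\infty$ gives $\alpha(t)\le\|(G(t)-G(0))e\|$. So (2) fails at $0$. □

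## 4 Lifts with positive lower limits of the Hoffman constants

The first lemma adds vertices close to a given polytope using only small coefficients. Their smallness allows the new vertices to oscillate as they disappear.

**Lemma 4.1** *There is $p=p(m)>0$ such that every $q$-dimensional simplex $\Delta\subset\mathbb R^q$, $q\le2m^2$, has a constant $C_\Delta\ge1$ with the following property. Let an affine map $L$ send $\Delta$ into the unit ball of $\|\cdot\|_1$. Let $v_1,\dots,v_k$, $k\le m$, be within $\|\cdot\|_1$-distance $e\in\,]0,1[$ of $L\Delta$. Then there is a system*

$$u\in\Delta,\qquad0\le y_i\le\ell_{is}(u,y_1,\dots,y_{i-1}),\quad i\le k, \tag{7}$$

*with at most $q+1$ indices $s$ for each $i$, such that:*

(a) *$|\ell_{is}|\le C_\Delta e^p$, and $\ell_{is}\ge0$ whenever $u,y_1,\dots,y_{i-1}$ satisfy their inequalities;*

(b) *the solution set is a $(q+k)$-dimensional simplex, whose vertices are those of $\Delta\times\{0\}$ and points $(w_i,\eta_i\mathbf e_i)$ with $w_i\in\Delta$ and $\eta_i>0$, where $\mathbf e_i$ are the unit vectors of $\mathbb R^k$;*

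(c) *$\|v_i-Lw_i\|_1/\eta_i\le C_\Delta e^p$.*

*Proof* Let $\beta_0,\dots,\beta_q$ be the barycentric coordinates of $\Delta$. Choose $k$ points of $\Delta$ whose images are within $e$ of the $v_i$. Together they have at most $M=m(2m^2+1)$ barycentric coordinates.

Put $p=(2m+1)^{-M-1}$ and $\kappa_j=e^{p(2m+1)^j}$. One of the intervals $]\kappa_{j+1},\kappa_j]$, $0\le j\le M$, contains none of these coordinates. Let $\kappa$ be its right endpoint, so that $\kappa\le e^p$ and $e\le\kappa^{2m+1}$.

For each of the $k$ points, select a largest coordinate and transfer to it all other coordinates not exceeding $\kappa^{2m+1}$. We obtain $w_i\in\Delta$ whose coordinates $\lambda_{is}$ are either zero or at least $\kappa$, and

$$\|v_i-Lw_i\|_1\le(2q+3)\kappa^{2m+1}.$$

Set $\eta_i=\kappa^{2i}$ and, whenever $\lambda_{is}>0$,

$$\ell_{is}:=\frac{\eta_i}{\lambda_{is}}\Bigl(\beta_s(u)-\sum_{j<i}\lambda_{js}\frac{y_j}{\eta_j}\Bigr).$$

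Then $|\ell_{is}|\le\kappa(|\beta_s|+m)$, and (c) holds. By induction, the inequalities for $u,y_1,\dots,y_i$ say precisely that the functions

$$y_j/\eta_j\quad(j\le i),\qquad \beta_s(u)-\sum_{j\le i}\lambda_{js}y_j/\eta_j\quad(0\le s\le q)$$

are nonnegative. This completes (a). For $i=k$ these functions are the barycentric coordinates of the simplex in (b). □

We now construct one system that serves all polytopes in $\mathcal P_m$.

**Theorem 4.2** *There is a system of $O(nm^6)$ linear inequalities in $(x,z)$ whose coefficients are continuous functions of $P\in\mathcal P_m$ with values in $[-2,2]$, with the following properties. For every $P$ its solution set is bounded and has projection $P$. Its Hoffman constant is at least $1/\Gamma$, where $\Gamma$ is a polynomial in $n$ and $m$.*

*Proof* Put $D=nm$ and $J=mD+1$.

*Step 1. Reduction to towers.* Take variables $u\in\mathbb R^m$ and $y_{ki}$, $1\le i\le k\le m$, the latter in lexicographic order. Let $\Delta_0=\{u\ge0:\sum_iu_i\le1\}$. A *tower* is a system

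$$u\in\Delta_0,\qquad0\le y_{ki}\le\ell_{kis},\quad s\le2m^2+1.$$

Here $\ell_{kis}$ is an affine function of $u$ and the preceding $y$'s, with $|\ell_{kis}|\le1$, which is nonnegative whenever those variables satisfy their inequalities.

A point with residual $\nu$ can be made feasible as follows. Move $u$ by at most $(m+2)\nu$, and then correct the $y$'s in order. Each correction exceeds the largest earlier one by at most $\nu$. Thus the distance to the solution set $Q$ is at most $4m^2\nu$. If all constant terms are multiplied by $\theta\in[0,1]$, the solution set becomes $\theta Q$ and the same bound holds.

We shall construct $J$ towers with solution sets $Q_j(P)$, and affine maps $L_j(P)$. Their coefficients will be continuous in $P$ and lie in $[-2,2]$, and for every $P$ we shall have

$$L_j(P)Q_j(P)\subset P\quad\text{for all }j,\qquad\text{with equality for some }j. \tag{8}$$

This suffices. Writing $L_jw=M_jw+l_j$, consider the convex hull system [3]

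$$\theta_j\ge0,\qquad\sum_j\theta_j=1,\qquad w_j\in\theta_jQ_j(P),\qquad x=\sum_j(M_jw_j+\theta_jl_j).$$

It has $O(nm^6)$ inequalities, and its projection is $P$ by (8). Correcting first $\theta$, then the $w_j$, and finally $x$ gives an error bound polynomial in $n$ and $m$.

*Step 2. Nodes.* Let $U_k=\mathcal P_m\setminus\mathcal P_{k-1}$, and let $\bar x(P)$ be the Euclidean projection of $0$ onto $P$. Each tower is assembled from nodes. A *node of level $k$* has the following data:

- an open set $O\subset U_k$, and a continuous $\chi:U_k\to[0,1]$ with support in $O$;
- a simplex $\Delta$, full-dimensional in the space of $u$ and some of the blocks $y_l=(y_{li})_i$, $l\le k$;
- affine maps $L(P)$, continuous in $P\in O$, with $L(P)\Delta\subset P$ and with equality for $P\in O\cap\Sigma_k$.

The *core* of the node is the interior of $\{\chi=1\}$. Its *price* is $\pi(P)=C_\Delta\,d_H(L(P)\Delta,P)^p$, and we require

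$$\pi(P)<\tfrac12\delta_{k-1}(P)\qquad\text{on }O. \tag{9}$$

There are two kinds of nodes. Both use continuous selections $v_1(P),\dots,v_k(P)\in P$ which are the vertices when $P\in O\cap\Sigma_k$.

An *initial* node has $\Delta=\Delta_0$ and

$$L(P)u=\bar x(P)+\sum_{i\le k}u_i\bigl(v_i(P)-\bar x(P)\bigr).$$

It contributes $\chi(P)$ times the last sum to $L_j(P)$.

Any other node has a *parent* of lower level, with data $\Delta^-,L^-$. Its simplex is obtained from $\Delta^-$ by a system (7) in the block $y_k$, independent of $P$. Its map is

$$L(P)=L^-(P)+\sum_iy_{ki}r_i(P),\qquad r_i(P):=\frac{v_i(P)-L^-(P)w_i}{\eta_i}.$$

Put $\chi'=\min\{1,2\chi\}$ and $\chi''=(2\chi-1)^+$. The node contributes the inequalities $0\le y_{ki}\le\chi'(P)\ell_{is}$ to the tower, with repetitions if needed. It contributes $\chi''(P)\sum_iy_{ki}r_i(P)$ to $L_j(P)$.

The map $L_j(P)$ is $\bar x(P)$ plus all contributions. If no node contributes inequalities for $y_k$ at $P$, we put $\ell_{kis}=0$.

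Call a tower *clean at $P$ on level $k$* if $P$ lies in the core of one of its nodes of level $k$, or outside the supports of all of them. We shall arrange the following.

(N1) In each tower, the supports of the nodes of level $k$ form a discrete family in $U_k$. The support of a node either lies in the core of a given lower node or misses that node's support. Its parent is the highest lower node of the first kind, and it is initial if there is none.

(N2) At each $P\in U_k$, all but at most $D$ towers are clean on level $k$.

(N3) Each $P\in\Sigma_k$ lies in the core of a node of level $k$ in all but at most $kD$ towers.

By (N1), the nodes of a tower with $\chi(P)>0$ form a chain, each being the parent of the next. All but the last have $\chi(P)=1$. Multiplication by $\chi'$ only shrinks the sets defined by (7), so the nonnegativity required of a tower is preserved.

The inclusion in (8) is clear if the chain has at most one node. Otherwise consider its last node. If $\chi''=0$, the image is $L^-(P)\Delta^-\subset P$. If $\chi''>0$, then $\chi'=1$, and the new vertices of its simplex are mapped into the segments $[L^-(P)w_i,v_i(P)]\subset P$. Equality for some $j$ follows from (N3) and $J>mD$.

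*Step 3. Construction of level $k$.* Suppose the lower levels have been constructed, and let $Y\in\Sigma_k$. At least $J-(k-1)D$ towers are clean at $Y$ on all lower levels. Assign to each of them the price at $Y$ of its highest node whose core contains $Y$, or the price $1$ if there is none. *Select* $J-(k-1)D$ of these towers with the lowest prices, and let $\omega(Y)$ be the largest selected price.

For $k\ge2$ we claim that

$$\omega(Y)\to0\qquad\text{as }\varepsilon(Y)\to0. \tag{10}$$

By compactness it suffices to consider $Y\to P_0\in\Sigma_l$ with $l<k$. In all but $lD$ towers, $P_0$ lies in a core of level $l$, and eventually so does $Y$. By (N1) these towers are clean at $Y$ on the levels up to $l$. By (N2), at least $J-(k-1)D$ of them are clean on all levels below $k$.

Consider in such a tower the highest node whose core contains $Y$. If it has level $l$, its price tends to $\pi(P_0)=0$. If it has level $l'>l$, then (9) bounds its price by $\delta_{l'-1}(Y)\le d_H(Y,P_0)$. This proves (10).

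For each selected tower we prepare a node near $Y$, using the selections obtained after Lemma 2.5. It is initial if no lower core contains $Y$. Otherwise its parent is the highest node whose core contains $Y$, and we apply Lemma 4.1 to $\Delta^-$, $L^-(Y)$ and the vertices of $Y$. The parent's price is less than $1/2$ and at most $\omega(Y)$. So we can choose $e$ in that lemma with

$$|\ell_{is}|,\ \|r_i(P)\|_1<\min\{1,\ \omega(Y)+\varepsilon(Y)\} \tag{11}$$

at $P=Y$.

Choose an open neighbourhood $O(Y)$ of $Y$ within distance $\varepsilon(Y)/20$ of $Y$. Take it so small that, for every selected tower, (9) and (11) hold on it, it lies in every lower core containing $Y$, and it misses all other lower supports.

The sets $O(Y)$ and $U_k\setminus\Sigma_k$ form an open cover of $U_k$. By paracompactness [7], it has an open refinement in which the closures of all members containing any given point lie in a single set of the cover. Refine further by Theorem 2.2, obtaining $J$ discrete families. Enlarge the closures in each family to a discrete family of open sets.

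Let $F$ belong to the $j$th family. If $\overline F\subset O(Y)$ for some $Y$ at which tower $j$ was selected, fix such a $Y$ and add the prepared node to tower $j$. Give it a function $\chi$ equal to $1$ on $\overline F$ and supported in the intersection of $O(Y)$ with the enlargement of $\overline F$. Otherwise discard $F$.

Property (N1) holds by construction. A tower is clean on level $k$ at every point covered by its family, which gives (N2). For $P\in\Sigma_k$, the closures of all members containing $P$ lie in one set $O(Y)$. At most $(k-1)D$ towers were not selected at $Y$, and at most $D$ families miss $P$. This gives (N3).

The new contributions are continuous on $U_k$ by discreteness. By (10), no initial nodes of level $k$ occur near $\mathcal P_{k-1}$. By (10) and (11), the other contributions tend to zero there. Hence all contributions are continuous on $\mathcal P_m$, and the induction is complete. □

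**Theorem 4.3** *Let $T$ be a metric space and $K:T\rightrightarrows\mathbb R^n$.*

(a) *If every $K(t)$ is a polytope with at most $m$ vertices, then $K$ has a lift with $O(nm^6)$ inequalities and coefficients in $[-2,2]$ which is regular at every point of continuity of $K$. It satisfies*

$$\alpha(t)\ge\frac1{\Gamma R(t)},\qquad R(t):=1+\max_{x\in K(t)}\|x\|_1.$$

(b) *$K$ has a lift regular on $T$ if and only if $K$ is continuous and its values are polytopes with boundedly many vertices.*

*Proof* For (a), use the system of Theorem 4.2 with $P=K(t)/R(t)$ and substitute $x/R(t)$ for $x$. Distances increase by a factor of at most $R(t)$.

Sufficiency in (b) follows from (a). Conversely, a lift with $N$ inequalities has at most $2^N$ vertices, and so does its projection. Continuity follows from Proposition 2.4. □

**Corollary 4.4** *Let the finite system (1) have continuous coefficients and nonempty bounded solution sets. Then $K$ is lower semi-continuous at $t_0$ if and only if it has a lift regular at $t_0$. A single lift serves all such points $t_0$.*

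*Proof* The sets $K(t)$ have at most $\binom{|I|}{n}$ vertices. Apply Proposition 2.4 and Theorem 4.3(a). □

## 5 Hölder continuity of the lifts

We now attain the exponent allowed by Example 3.2. The main step concerns support functions.

**Theorem 5.1** *There are matrices $A(P),B(P)$ and vectors $b(P)$, $P\in\mathcal P_m$, with $O(nm^5)$ rows and columns, such that*

$$h_P(x)=\min_{\|z\|\le1}\max_r\bigl(A(P)x+B(P)z+b(P)\bigr)_r,\qquad x\in\mathbf B. \tag{12}$$

*Their entries are bounded by a polynomial in $n$ and $m$. They are $1/2$-Hölder on $\mathcal P_m$, with a constant depending only on $n$ and $m$.*

No polynomial bound is claimed for the Hölder constant. We first need a quantitative substitute for Theorem 2.2. As before, $J=nm^2+1$.

**Lemma 5.2** *There is $\gamma\in\,]0,1[$ such that, for all $k\le m$ and $j\le J$, there is a family of subsets of $\Sigma_k$, called $j$-cells, with these properties.*

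(a) *Each cell $W$ has a centre $Y\in\Sigma_k$ with $d_H(P,Y)\le\varepsilon(Y)/(20n)$ for $P\in W$.*

(b) *If $P,P'\in\Sigma_k$ lie in different $j$-cells, then $d_H(P,P')\ge\gamma\varepsilon(P)$.*

(c) *For each $P\in\Sigma_k$ and all but at most $nm$ indices $j$, the ball in $\Sigma_k$ with centre $P$ and radius $\gamma\varepsilon(P)$ lies in one $j$-cell.*

*Proof* Put $\rho=1/(300n)$ and let $\gamma\le\rho/20$. Choose a maximal set $\mathcal N\subset\Sigma_k$ whose distinct elements satisfy $d_H(Y,Y')\ge\rho\min\{\varepsilon(Y),\varepsilon(Y')\}$. Every point of $\Sigma_k$ is within $\rho\varepsilon(Y)$ of some $Y\in\mathcal N$. By Lemma 2.5(b), each $V_Y$ contains at most $\Lambda=(4/\rho)^{nm}$ elements of $\mathcal N$. In particular $\mathcal N$ is countable.

Choose radii $r_{Yj}$ independently and uniformly in $[2\rho\varepsilon(Y),3\rho\varepsilon(Y)]$. Say that $P$ is *$c$-close* to $(Y,j)$ if

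$$|d_H(P,Y)-r_{Yj}|<c\gamma\varepsilon(Y).$$

For $Z\in\mathcal N$, let $E_Z$ be the event that some $P\in\Sigma_k$ within $\rho\varepsilon(Z)$ of $Z$ is 10-close to more than $nm$ pairs.

Since $\varepsilon$ is 1-Lipschitz on $\Sigma_k$, this event involves only centres $Y$ within $5\rho\varepsilon(Z)$ of $Z$. It can therefore share radii with $E_{Z'}$ only if $Z'\in V_Z$. If $E_Z$ occurs, some point of a fixed maximal $\gamma\varepsilon(Z)$-separated subset of $V_Z$ is 12-close to $nm+1$ of these pairs. Hence

$$\operatorname{Prob}(E_Z)\le(2/\gamma)^{nm}(24J\Lambda\gamma/\rho)^{nm+1}.$$

The right side tends to zero with $\gamma$. For small $\gamma$, Theorem 2.3 allows us to avoid any finite set of these events. They are open subsets of a compact product of intervals, so some choice of radii avoids them all. Fix it.

Enumerate $\mathcal N$ and fix $j$. Remove from $\Sigma_k$ the points that are 5-close to some $(Y,j)$. Assign each remaining point to the first $Y$ whose ball of radius $r_{Yj}$ contains it. This defines the $j$-cells, and (a) holds.

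Suppose $d_H(P,P')\le\gamma\varepsilon(P)$, and let $Y\in\mathcal N$. If $\varepsilon(P)>2\varepsilon(Y)$, both points are farther than $\varepsilon(Y)/2$ from $Y$. Otherwise their distances to $Y$ differ by at most $2\gamma\varepsilon(Y)$. So, if $P$ lies in a $j$-cell, then $P$ and $P'$ lie in exactly the same balls. This gives (b). If $P$ is not 10-close to any $(Y,j)$, then moreover $P'$ has not been removed. This gives (c). □

*Proof of Theorem 5.1* For each $j$ we construct a representation (12) on a subset $\mathcal G_j$ of $\mathcal P_m$. These subsets cover $\mathcal P_m$, and we combine the representations at the end. Put $\kappa=\gamma/32$.

*Step 1. Chains.* Let $W\subset\Sigma_k$ be a cell with centre $Y$. Call $W$ a *root* if no $l\in\{1,\dots,k-1\}$ satisfies $\delta_l(Y)\le\kappa\delta_{l-1}(Y)$. In that case $\varepsilon(Y)\ge\kappa^m$.

Otherwise take the largest such $l$. Choose $W^-\in\mathcal P_l$ nearest to $Y$, and put $e_W=2\delta_l(Y)$. Since $\delta_{l-1}(W^-)\ge(\kappa^{-1}-1)\delta_l(Y)>0$, we have $W^-\in\Sigma_l$. For $R\in W$,

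$$\max\{d_H(R,W^-),\varepsilon(R)\}\le e_W\le4\kappa\,\varepsilon(W^-),\qquad 2\varepsilon(Y)\le e_W\le2\kappa^{-m}\varepsilon(Y). \tag{13}$$

Starting from $P$, repeatedly pass from the current polytope to $W^-$, where $W$ is the $j$-cell containing it. Let $\mathcal G_j$ consist of those $P$ for which every polytope reached lies in a $j$-cell, so that the process ends in a root. The polytopes reached, including $P$, form the *chain* of $P$. A member in $\Sigma_k$ has *level* $k$.

By (13), the numbers $e_W$ used before reaching a member $R$ sum to at most $8\kappa\varepsilon(R)\le1$. Thus a member of level $k$ lies in

$$Z_k:=\{R\in\Sigma_k:d_H(P,R)\le8\kappa\varepsilon(R)\},$$

a set independent of $j$. If $R\in Z_k$, then all of $Z_k$ is within $32\kappa\varepsilon(R)=\gamma\varepsilon(R)$ of $R$. By Lemma 5.2(c), at most $nm^2<J$ indices $j$ can fail for $P$. So the sets $\mathcal G_j$ cover $\mathcal P_m$.

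*Step 2. Identities between slacks.* Fix $j$ and $P\in\mathcal G_j$. If the member of level $k$ is $R$, lying in a cell $W$ with centre $Y$, put $\varepsilon_k=\varepsilon(Y)$ and $e_k=e_W$. Put $e_k=0$ for the root and for levels absent from the chain. With the labelling of Lemma 2.5 and a new variable $\tau$,define

$$s_{ki}(\tau,x):=\tau+\sum_{l>k}e_l-\langle v_i(R),x\rangle.$$

For $x\in\mathbf B$ and $\tau=h_P(x)$, all these functions lie in $[0,3]$. For non-root levels put

$$c_k:=4(16nm^2)^{m-k}e_k.$$

We construct identities

$$s_{ki}=\sum_a\mu_{kia}s_a+r_{ki}(x) \tag{14}$$

for the non-root levels, in increasing order. Here $a$ runs over pairs $(l,i')$ belonging to lower levels of the chain, and $r_{ki}$ is affine. We require

$$\mu_{kia}\ge0,\qquad\sum_a\mu_{kia}=1,\qquad|r_{ki}|\le4e_k, \tag{15}$$

and, if $a$ has non-root level $l$,

$$\mu_{kia}=0\quad\text{or}\quad\mu_{kia}c_l\ge2c_k. \tag{16}$$

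First replace $v_i(R)$ in $s_{ki}$ by one of the $2n$ points of Lemma 2.5(c). That point is within $e_k$ of $W^-$. The resulting function is therefore a convex combination of the slacks of $W^-$, plus an affine remainder $r$ with $|r|\le2e_k$.

Examine the non-root pairs $a$ in decreasing order of level. If $a$ has level $l$ and its current weight is less than $8nc_k/c_l$, substitute the identity (14) for $s_a$. This transfers its weight to lower levels and adds at most

$$\frac{8nc_k}{c_l}\cdot4e_l\le\frac{2e_k}{m^2}$$

to $|r|$. There are at most $m^2$ substitutions. At the end $|r|\le4e_k$, and every nonzero weight of non-root level $l$ is at least $8nc_k/c_l$.

These $2n$ identities have weights and remainders depending only on $W$. Indeed, levels above $k$ add the same constant to all functions involved, and the weights sum to one. Averaging the identities with the weights of Lemma 2.5(c), each at least $1/(4n)$, gives (14)–(16).

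*Step 3. The linear program.* For non-root levels of the chain put $\eta_k=\min\{1,\sqrt{2c_k}\}$ and $\beta_k=0$. For the root level put $\beta_k=1$, $\eta_k=0$, $\mu_{kia}=0$ and $r_{ki}(x)=-\langle v_i(R),x\rangle$. All quantities involving absent levels are zero.

Introduce variables $\tau\in[-1,1]$, $\sigma_{ki}\in[0,3]$ for $i\le k\le m$, and $w_{ka}\in[0,1]$ for pairs $a$ of level less than $k$. Consider the $O(m^3)$ inequalities

$$\begin{aligned}
\eta_kw_{ka}&\le\sigma_a,\\
\sigma_{ki}&\le\sum_a\Bigl[(\mu_{kia}-\eta_k)^+\eta_kw_{ka}+\min\{\mu_{kia},\eta_k\}\sigma_a\Bigr]+r_{ki}(x)+\beta_k\Bigl(\tau+\sum_le_l\Bigr).
\end{aligned}\tag{17}$$

Let $\nu$ be their residual. We claim that, for $x\in\mathbf B$,

$$h_P(x)=\min_{\tau,\sigma,w}\,(\tau+2m\nu). \tag{18}$$

Each bracket in (17) is at most $\mu_{kia}(\sigma_a+\nu)$. By (14), (15) and induction, $\sigma_{ki}\le s_{ki}+2k\nu$ along the chain. At the level of $P$ this gives $h_P(x)\le\tau+2m\nu$.

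Conversely, take $\tau=h_P(x)$. At the root put $\sigma_{ki}=s_{ki}$. At the other levels of the chain put

$$\sigma_{ki}=\min\{s_{ki},c_k\},\qquad w_{ka}=\min\{1,\sigma_a/\eta_k\}.$$

Set the remaining variables to zero.

At a non-root level of the chain, a bracket equals $\mu_{kia}\sigma_a$ unless both factors exceed $\eta_k$. In that case it is at least $\eta_k^2=2c_k$. Together with (16), this shows that it is always at least $\min\{\mu_{kia}s_a,2c_k\}$. Hence the right side of the second inequality in (17) is at least

$$\min\Bigl\{\sum_a\mu_{kia}s_a,\ 2c_k\Bigr\}+r_{ki}(x)\ge\min\{s_{ki},c_k\}.$$

The other inequalities hold trivially. So $\nu=0$, and (18) follows.

After an affine rescaling of the variables, (18) has the form (12). Its entries are $O(m)$, because (14) also gives $|r_{ki}|\le3$.

*Step 4. The Hölder estimate on $\mathcal G_j$.* In this step $C$ denotes constants depending only on $n$ and $m$. The coefficients in (17) are fixed polynomials in the following bounded *parameters of level $k$*:

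$$e_k,\quad\beta_k,\quad\eta_k,\quad(\mu_{kia}-\eta_k)^+\eta_k,\quad\min\{\mu_{kia},\eta_k\},\quad\text{the coefficients of }r_{ki}.$$

These depend only on the member $R$ of level $k$. They have two properties.

(i) They are at most $C\sqrt{\varepsilon_k}$ in absolute value. This follows from (13) and (15), or from $\varepsilon_k\ge\kappa^m$ at a root.

(ii) For $R,R'$ in the same cell, they differ by at most $C\sqrt{d_H(R,R')}$.

To prove (ii), write $\delta=d_H(R,R')\le\varepsilon_k$. At a root it is immediate from Lemma 2.5(c). In other cells $e_k,\beta_k,\eta_k$ are constant. The averaging in Step 2 gives

$$|r_{ki}-r'_{ki}|\le C\delta,\qquad|\mu_{kia}-\mu'_{kia}|\le\frac{12n\delta}{\varepsilon_k}\min\{\mu_{kia},\mu'_{kia}\}.$$

Thus both parameters involving $\mu_{kia}$ change by at most $12n\eta_k\delta/\varepsilon_k\le C\sqrt\delta$.

Now let $P,P'\in\mathcal G_j$ and $\delta=d_H(P,P')>0$. Let $M$ be a large constant, depending only on $n$ and $m$. By boundedness we may assume $M^m\delta<1$. One of the intervals $]M^i\delta,M^{i+1}\delta]$, $0\le i<m$, contains none of $\delta_1(P),\dots,\delta_{m-1}(P)$. So there are $k$ and $\xi\in[\delta,M^m\delta]$ with

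$$\delta_k(P)\le\xi,\qquad\delta_{k-1}(P)>M\xi.$$

We show that both chains reach level $k$ within distance $5^m\xi$ of $P$. Suppose a member $R$ of either chain is within $c\xi$ of $P$, where $1\le c\le5^m$. For large $M$ its level is at least $k$. If its level is greater than $k$, then $\varepsilon(R)\le2c\xi$. The centre $Y$ of its cell $W$ is then within $2c\xi$ of $P$, and

$$\delta_k(Y)\le3c\xi\le\kappa(M-2c)\xi\le\kappa\delta_{k-1}(Y).$$

Therefore $W$ is not a root, $W^-$ has level at least $k$, and $d_H(W^-,P)\le5c\xi$. Starting with $c=1$ proves the assertion.

The two members $R,R'$ of level $k$ satisfy

$$d_H(R,R')\le2\cdot5^m\xi<\gamma\varepsilon(R)$$

for large $M$. By Lemma 5.2(b) they lie in the same cell. The chains therefore coincide below level $k$. At level $k$ we apply (ii). Above level $k$, all parameters of both chains are at most $C\sqrt\xi$ by (i). Thus the coefficients are $1/2$-Hölder on $\mathcal G_j$.

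*Step 5. Combining the representations.* For each nonempty $\mathcal G_j$, extend the entries to $\mathcal P_m$ by McShane's theorem [11], preserving their Hölder constants and bounds. Let $\Psi_j(P,x)$ be the resulting right side of (12). Comparison with nearby points of $\mathcal G_j$ gives

$$\Psi_j(P,x)-h_P(x)\le\phi_j(P):=\min\Bigl\{C\inf_{P'\in\mathcal G_j}d_H(P,P')^{1/2},\ \Gamma_1\Bigr\},\qquad x\in\mathbf B,$$

where $\Gamma_1$ is a polynomial in $n$ and $m$. The function $\phi_j$ is $1/2$-Hölder and vanishes on $\mathcal G_j$. Hence

$$h_P(x)=\max_j\bigl(\Psi_j(P,x)-\phi_j(P)\bigr).$$

With separate auxiliary variables for each $j$, this has the form (12) and size $O(Jm^3)=O(nm^5)$. □

**Theorem 5.3** *Let $K:T\rightrightarrows\mathbb R^n$ be continuous, and let its values be $n$-dimensional polytopes with at most $m$ facets. Then $K$ has a lift with $O(nm^5)$ inequalities which is regular on $T$ and satisfies, locally on $T$,*

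$$\|G(t)-G(t')\|+\|g(t)-g(t')\|\le C\,d_H(K(t),K(t'))^{1/2}.$$

*The exponent $1/2$ cannot be increased, even for $n=2$, $m=5$ and lifts of arbitrary size.*

*Proof* Let $c(t)$ be the Steiner point of $K(t)$. It is an interior point and a Lipschitz function of $K(t)$ [17]. Let $r(t)$ be the largest and $R(t)$ the smallest number with

$$r\mathbf B\subset K(t)-c(t)\subset R\mathbf B.$$

Both are positive Lipschitz functions of $K(t)$.

The scaled polar $P(t)=r(K(t)-c)^\circ$ belongs to $\mathcal P_m$, and $h_{P(t)}$ is $r$ times the gauge of $K(t)-c$. If two convex sets contain $r_0\mathbf B$ and are at distance $\delta$, each lies in $1+\delta/r_0$ times the other. So $P(t)$ is a locally Lipschitz function of $K(t)$.

Put $\xi=(x-c)/R$. By Theorem 5.1, the system

$$A(P(t))\xi+B(P(t))z+b(P(t))\le\frac rR\mathbf 1,\qquad\|\xi\|\le1,\qquad\|z\|\le1 \tag{19}$$

is a lift of $K$ with the stated size and Hölder estimate.

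Since $h_{P(t)}(0)=0$, some point $(0,z_0)$ of the cube satisfies the first group of inequalities with margin $r/R$. Take $(\xi,z)$ with residual $\nu$. Move it into the cube by at most $\nu$. Its residual is then at most $\Gamma_2\nu$, for a polynomial $\Gamma_2\ge1$ in $n$ and $m$. Moving a fraction $\Gamma_2\nu/(\Gamma_2\nu+r/R)$ of the way to $(0,z_0)$ makes it feasible. In the variables $(x,z)$ this gives

$$\alpha(t)\ge\frac{r(t)}{3\Gamma_2R(t)\max\{1,R(t)\}},$$

so (2) holds everywhere. The last assertion is Example 3.2. □

For polytopes with empty interior we obtain the same exponent in a weaker form. Here the error bound controls only the original variables $x$, not the auxiliary ones.

**Corollary 5.4** *For polytopes $K\subset\mathbf B$ with at most $m$ vertices there is a representation*

$$d(x,K)=\min_{\|z\|\le1}\max_r\bigl(\tilde A(K)x+\tilde B(K)z+\tilde b(K)\bigr)_r,\qquad x\in\mathbf B,$$

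*with entries $1/2$-Hölder in $K$ and size polynomial in $m$ for fixed $n$.*

*Proof* The polytope

$$P=\tfrac12\{(u,s)\in\mathbb R^{n+1}:\|u\|_1\le1,\ -1\le s\le-h_K(u)\}$$

lies in the unit ball of $\|\cdot\|_1$ and is a Lipschitz function of $K$. It has at most $\binom{m+2^n+1}{n+1}$ vertices, and $2h_P(x,1)=d(x,K)$. Apply Theorem 5.1. □

## References

1. Alon, N., Spencer, J.H.: The Probabilistic Method, 3rd edn. Wiley, Hoboken (2008)
2. Azé, D., Corvellec, J.-N.: On the sensitivity analysis of Hoffman constants for systems of linear inequalities. SIAM J. Optim. **12**, 913–927 (2002)
3. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
4. Bank, B., Guddat, J., Klatte, D., Kummer, B., Tammer, K.: Non-Linear Parametric Optimization. Akademie-Verlag, Berlin (1982)
5. Bednarczuk, E.M., Rutkowski, K.E.: On Lipschitz continuity of projections onto polyhedral moving sets. arXiv:1909.13715
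6. Dantzig, G.B., Folkman, J., Shapiro, N.: On the continuity of the minimum set of a continuous function. J. Math. Anal. Appl. **17**, 519–548 (1967)
7. Engelking, R.: General Topology. Heldermann, Berlin (1989)
8. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
9. Jourani, A., Zagrodny, D.: The positiveness of lower limits of the Hoffman constant in parametric polyhedral programs. J. Glob. Optim., doi:10.1007/s10898-011-9729-7
10. Luo, Z.-Q., Tseng, P.: Perturbation analysis of a condition number for linear systems. SIAM J. Matrix Anal. Appl. **15**, 636–660 (1994)
11. McShane, E.J.: Extension of range of functions. Bull. Am. Math. Soc. **40**, 837–842 (1934)
12. Naor, A., Neiman, O.: Assouad's theorem with dimension independent of the snowflaking. Rev. Mat. Iberoam. **28**, 1123–1142 (2012)
13. Ostrand, P.A.: Dimension of metric spaces and Hilbert's problem 13. Bull. Am. Math. Soc. **71**, 619–622 (1965)
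14. Peña, J., Vera, J.C., Zuluaga, L.F.: New characterizations of Hoffman constants for systems of linear constraints. Math. Program. **187**, 79–109 (2021)
15. Robinson, S.M.: Stability theory for systems of inequalities. Part I: Linear systems. SIAM J. Numer. Anal. **12**, 754–769 (1975)
16. Rothvoß, T.: Some 0/1 polytopes need exponential size extended formulations. Math. Program. **142**, 255–268 (2013)
17. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
18. Wets, R.J.-B.: On the continuity of the value of a linear program and of related polyhedral-valued multifunctions. Math. Program. Stud. **24**, 14–29 (1985)
19. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
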